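# How Slowly Can Dynamics Pay Off in Robust Mechanism Design?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A principal faces the same agent for $T$ rounds. The agent's private shocks are i.i.d. from a distribution that he knows, and he decides once whether to participate. The principal knows only a class containing the distribution. Balseiro, Kim and Russo (2021) gave conditions under which a static mechanism minimizes her worst-case regret. They also gave an example, outside those conditions, in which dynamics reduce the regret from linear to $O(T^{2/3}\sqrt{\ln T})$.

We show that this rate is neither tight for their example nor a general bound on sublinear minimax regret. Call a finite game *regular* if some single-round mechanism is strictly incentive compatible and strictly individually rational. In one regular game with four shocks and four outcomes, every nondecreasing concave rate up to $T^{3/4}$ is the order of the minimax regret for a suitably constructed class of distributions. The class contains all point masses, and static mechanisms have linear regret on it. The exponent is sharp: in every regular finite game and for every class, the minimax regret is either $O(T^{3/4})$ or $\Theta(T)$. Without regularity, every such rate up to $T$ occurs. Finally, the minimax regret in the original example is $\Theta(\sqrt{T/\ln T})$.

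## 1 Introduction

A firm that deals repeatedly with one contractor can ask him to take a loss on some days and make it up to him on others. The right terms depend on how often each kind of day occurs. If only the contractor knows these frequencies, the firm must find the terms during the relationship, and he will try to influence what it finds.

Balseiro, Kim and Russo (2021), henceforth BKR, study such problems through minimax regret. They assume that the agent's distribution may be any point mass and that the known-distribution benchmark satisfies a convexity condition. They then prove that the minimax regret is exactly $T$ times a single-round value. They also exhibit a two-shock game that violates the second assumption. There, static mechanisms have regret $T/2$, while a mechanism that first estimates the distribution has regret $O(T^{2/3}\sqrt{\ln T})$.

The example raises two questions. What is the optimal rate in that game? And when dynamics do make the regret sublinear, how large can it remain? With finitely many shocks, the distribution can be estimated to accuracy $T^{-1/2}$, so one might expect $\sqrt T$ to answer both. It answers neither.

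### 1.1 Contributions

**A $T^{3/4}$ lower bound, and all rates below it.** We construct a regular finite game and a class of distributions with minimax regret $\Theta(T^{3/4})$. Changing the class produces any smaller nondecreasing concave rate. In a non-regular variant of the game, it produces any such rate up to $T$, including $T/\ln T$ (Theorem 1). The classes contain all point masses and do not depend on $T$. They are specially constructed and are not convex.

**A gap above $T^{3/4}$.** In regular finite games, no class has a minimax regret of order strictly between $T^{3/4}$ and $T$ (Theorem 2). The two theorems together identify exactly which concave rates occur in these games.

**The exact order in BKR's example.** Its minimax regret is $\Theta(\sqrt{T/\ln T})$ (Theorem 3).

The main lower bound rests on a consequence of the agent's optimality. When he best-responds, his expected total utility given the shocks has variance $O(T)$, whatever the mechanism. This limits how much a mechanism can penalize two distributions that lie on opposite sides of a third.

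### 1.2 Related Work

BKR is the closest work, and we use its model. Regret against a strategic agent has also been studied when the agent discounts the future (Amin et al. 2013, Haghtalab et al. 2022, Zuo 2026). Albert et al. (2025) ask when a principal gains from dynamics against a patient agent with a fixed type. Our agent is patient and also receives new private information in every round.

Theorem 2 shows that our lower bound is sharp, and its proof combines known devices.

- Quota mechanisms are due to Jackson and Sonnenschein (2007). Ball et al. (2022) count the lies that a quota forces. Ball and Kattwinkel (2023) use optimal transport to bound finite-sample and misspecification errors.
- Deviations that preserve the law of the reports appear in Renault et al. (2013). The link between cyclic monotonicity and prices is from Rochet (1987).
- Mixing in a strictly truthful mechanism is standard in virtual implementation (Abreu and Matsushima 1992). A square-root loss from repairing approximate incentives appears in Madarász and Prat (2017).

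The mechanism in Theorem 3 uses rare, large punishments, an idea that goes back to Mirrlees (1999).

Our classification may be compared with finite partial monitoring, where the regret exponents are $0$, $1/2$, $2/3$ and $1$ (Bartók et al. 2014). With infinitely many outcomes, every exponent in $[1/2,1]$ occurs there (Lattimore 2022).

## 2 Model

A *finite game* consists of a finite shock set $\Theta$, a finite outcome set $\Omega$, and real-valued utilities $u(\theta,\omega)$ for the principal and $v(\theta,\omega)$ for the agent. Utilities extend linearly to lotteries. A null outcome $\emptyset\in\Omega$ gives both parties zero.

The principal commits to a mechanism. In Round 0 the agent, who knows $F\in\Delta(\Theta)$, either quits or sends a message and is bound for the whole horizon. Quitting yields $\emptyset$ in every round. In each Round $t=1,\dots,T$, he privately observes an independent shock $\theta_t\sim F$ and sends a message. The mechanism then draws an outcome $\omega_t$ based on the messages and earlier outcomes. Both parties maximize expected total utility.

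A mechanism $A$ comes with a recommended strategy that is optimal for the agent under each $F$. Let $\mathrm{OPT}(F,T)$ be the supremum of the principal's utility at $F$ over all mechanisms. For a nonempty class $\mathcal F\subseteq\Delta(\Theta)$, the minimax regret is
$$\mathrm{Regret}(T)=\inf_A\sup_{F\in\mathcal F}\{\mathrm{OPT}(F,T)-\mathrm{PrincipalUtility}(A,F,T)\}.$$

A *direct static mechanism* repeats a single-round rule $S:\Theta\to\Delta(\Omega)$ that is incentive compatible (IC) and individually rational (IR) for every shock. BKR show that such mechanisms suffice under the following two conditions.

**Assumption 1.** The class $\mathcal F$ contains every point mass $\delta_\theta$.

**Assumption 2.** Every $F\in\mathcal F$ satisfies $\mathrm{OPT}(F,T)\le\mathbb E_{\theta\sim F}[\mathrm{OPT}(\delta_\theta,T)]$.

We impose neither unless stated.

**Definition 1.** A finite game is *regular* if there are $S:\Theta\to\Delta(\Omega)$ and $\gamma>0$ such that, for all $\theta$ and all $\theta'\ne\theta$,
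$$v(\theta,S(\theta))\ge\gamma\qquad\text{and}\qquad v(\theta,S(\theta))\ge v(\theta,S(\theta'))+\gamma.$$

**Definition 2.** A *rate* is a nondecreasing function $R$ on the positive integers such that $R(1)=1$ and $R(T)/T$ is nonincreasing.

Every positive, nondecreasing, concave function on $(0,\infty)$ gives a rate after normalization. Examples of rates are $T^\alpha$ for $\alpha\in[0,1]$, $1+\ln T$, and $T/(1+\ln T)$.

## 3 The Possible Orders of the Minimax Regret

### 3.1 Main Results

**Theorem 1.** *There are finite games $\Gamma_0$ and $\Gamma_1$, each with four shocks and four outcomes, such that $\Gamma_1$ is regular and the following holds. Let $\lambda\in\{0,1\}$ and let $R$ be a rate, with $R(T)=O(T^{3/4})$ if $\lambda=1$. Then there is a countable class $\mathcal F$, independent of $T$ and satisfying Assumption 1, for which in the game $\Gamma_\lambda$:*

1. *$\mathrm{Regret}(T)=\Theta(R(T))$.*
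2. *Every direct static mechanism has worst-case regret $\Omega(T)$.*

**Theorem 2.** *For every regular finite game there is a constant $C$ with the following property. For every nonempty class $\mathcal F$ there is $\rho\ge0$ such that $|\mathrm{Regret}(T)-\rho T|\le CT^{3/4}$ for all $T$.*

**Corollary 1.** *A rate $R$ is the order of the minimax regret for some regular finite game and some class if and only if $R(T)=O(T^{3/4})$ or $R(T)=\Theta(T)$.*

Section 4 gives the construction behind Theorem 1. All proofs are in the appendices.

### 3.2 Two Constraints on Every Mechanism

Fix a mechanism and an agent strategy $\sigma$. When the shocks are drawn from $G$, let
$$x^{\sigma,G}(\theta)=\frac1T\sum_{t=1}^T\mathrm{Law}(\omega_t\mid\theta_t=\theta),$$
with $x^{\sigma,G}(\theta)=\emptyset$ off the support of $G$. For $x:\Theta\to\Delta(\Omega)$ and a distribution $\pi$ on $\Theta^2$, write
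$$v[F,x]=\sum_\theta F(\theta)v(\theta,x(\theta)),\qquad v[\pi,x]=\sum_{\theta,\theta'}\pi(\theta,\theta')v(\theta,x(\theta')),$$
and similarly for $u$. A *coupling* of $(F,G)$ is a $\pi$ with first marginal $F$ and second marginal $G$.

Let $x_F=x^{\sigma,F}$, where $\sigma$ is the strategy recommended for $F$. The per-round utilities of the principal and the agent are $U(F)=u[F,x_F]$ and $V(F)=v[F,x_F]\ge0$.

The first constraint says that an agent can simulate the shocks of another.

**Lemma 1.** *For every strategy $\sigma$ and every coupling $\pi$ of $(F,G)$, we have $V(F)\ge v[\pi,x^{\sigma,G}]$.*

The second says that a best response for $F$ does almost as well, on average, under two opposite perturbations of $F$.

**Lemma 2.** *Let $F$ and $F\pm z$ be distributions with full support, and suppose that $\chi=\sum_\theta z(\theta)^2/F(\theta)\le1/T$. Let $\sigma$ be the strategy recommended for $F$, let $x^\pm=x^{\sigma,F\pm z}$, and let $\bar v=\max|v|$. Then:*

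1. *$\frac12\left(v[F+z,x^+]+v[F-z,x^-]\right)\ge V(F)-\bar v\chi\sqrt T$.*
2. *Each outcome probability in $x^\pm$ is within $\sqrt{2T\chi}$ of the corresponding one in $x_F$.*

## 4 A Four-Shock Work Game

### 4.1 The Game

The shocks are $0,1,2,3$. The outcomes are $\emptyset$, work $\mathsf W$, help $\mathsf H$, and a bonus $\mathsf B$. Under shock $0$ the agent needs help. Under shock $i\ge1$ he can work at cost $c_i$, which creates net surplus $s_i$. In $\Gamma_\lambda$ we set
$$(c_1,c_2,c_3)=(2,\,5-\lambda,\,5+\lambda),\qquad(s_1,s_2,s_3)=(-3,\,2,\,1).$$

| $(u,v)$ | $\emptyset$ | $\mathsf W$ | $\mathsf H$ | $\mathsf B$ |
|---|---|---|---|---|
| shock $0$ | $(0,0)$ | $(0,-100)$ | $(-8,8)$ | $(-2,1)$ |
| shock $i\ge1$ | $(0,0)$ | $(c_i+s_i,-c_i)$ | $(-8,-100)$ | $(-2,1)$ |

*Table 1: Utilities in $\Gamma_\lambda$.*

The job that the agent finds easiest destroys surplus, and he cannot be induced to do it less often than the others. A principal who knows $F$ therefore wants him to do all jobs or none, according to the sign of
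$$\ell(F)=\sum_{i=1}^3F(i)s_i.$$

In the *flat contract*, the agent asks for work or help in each round. A request for work is always granted. A request for help yields $\mathsf H$ or $\emptyset$ with equal probability. It is optimal to ask for help exactly under shock $0$. This earns the agent $h\cdot F$ per round, where $h=(4,-c_1,-c_2,-c_3)$, and earns the principal $\ell(F)-h\cdot F$.

### 4.2 Three Distributions That Are Costly to Separate

Let $F^\circ=(\frac12,\frac16,\frac16,\frac16)$, so that $h\cdot F^\circ=\ell(F^\circ)=0$. We perturb it in three directions:
$$e=\left(0,\tfrac\lambda2,-1,1-\tfrac\lambda2\right),\qquad b=(0,1,-1,0),\qquad d=\begin{cases}(1,-1,-3,3),&\lambda=1,\\(1,-3,-11,13),&\lambda=0.\end{cases}$$
Direction $e$ is a mean-preserving spread of the cost. Direction $b$ lowers the mean cost. Direction $d$ changes the frequency of shock $0$ and satisfies $h\cdot d=\ell(d)=0$.

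For $0<\kappa\le\tau\le10^{-3}$ and $0\le r\le10^{-3}$, define
$$P=F^\circ-\tau e,\qquad N^\pm=F^\circ+\tau e+\kappa b\pm rd.\tag{1}$$
All their entries are at least $1/8$, and direct calculation gives
$$h\cdot P=0,\qquad h\cdot N^\pm=(3-\lambda)\kappa,\qquad \ell(P)\in[\tau,3\tau],\qquad\ell(N^\pm)\in[-8\tau,-\tau].\tag{2}$$

Thus the principal wants to hire $P$ and turn away $N^\pm$, but $N^\pm$ like the flat contract more than $P$ does. She has three natural responses.

- She can treat the three agents alike, at a cost of order $\tau$ per round.
- She can penalize an unusual frequency of help requests. Since $N^+$ and $N^-$ deviate in opposite directions, Lemma 2 limits their average penalty to order $r^2\sqrt T$ per round.
- If $\lambda=1$, she can screen on the spread of the cost. The spreads differ only by order $\tau$, so this needs a distortion of order $\kappa/\tau$.

For suitable $\kappa$ and $r$ of order $T^{-1/2}$, the second response fails. The other two balance at $\tau\approx T^{-1/4}$. The next result shows that no other response does better.

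**Proposition 1.** *In (1), suppose that $r\le10^{-3}T^{-1/2}$ and $10^6r^2\sqrt T\le\kappa$. Suppose that a mechanism has regret at most $\varepsilon T$ at each of $P,N^+,N^-$, where $\varepsilon\le\tau/8$. Then, for an absolute constant $C$,*
$$\frac\kappa2\le\varepsilon\qquad\text{and}\qquad\frac\kappa2\le16\lambda\tau\varepsilon+C(\kappa+r)\frac\varepsilon\tau.\tag{3}$$

### 4.3 The Class and a Matching Mechanism

Fix a rate $R$ and let $a=10^{-6}$. For $n\ge1$, put $g_n=R(n)/n$ and $\mu_n=\min\{g_n,n^{-1/2}\}$. Let $P_n$ and $N_n^\pm$ be given by (1) with
$$\tau_n=ag_n,\qquad\kappa_n=a^3\mu_n,\qquad r_n=a^2\mu_n^{1/2}n^{-1/4}.$$
The class $\mathcal F_R$ consists of these distributions and the four point masses. For $R(n)=n^{3/4}$ we have $\kappa_n=a\tau_n^2$ and $r_n=\tau_n^2$, so the triples lie on a line and two parabolas tangent to it.

Let $m=2\lfloor T/4\rfloor$ and $\psi(p)=\mathbb E\left|\mathrm{Bin}(m,p)/m-\frac12\right|$.

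> **Algorithm 1.** *A contract with one review.*
>
> 1. Round 0: The agent accepts or quits. If he accepts, he asks for work or help in each round, with at most $3T/4$ requests for help in total. A request for work yields $\mathsf W$.
> 2. Rounds $1$ to $m$: A request for help yields $\mathsf H$ with probability $1/2$, and $\emptyset$ otherwise. Let $q$ be the fraction of these rounds with such a request.
> 3. Rounds $m+1$ to $T$: The probability of $\mathsf H$ becomes $y=\frac12+\frac14\left(\psi(\tfrac12)-|q-\tfrac12|\right)+\frac1T$.

**Proposition 2.** *For every rate $R$ and each $\lambda\in\{0,1\}$, Algorithm 1 has worst-case regret $O(R(T))$ over $\mathcal F_R$ as $T\to\infty$.*

The mechanism does not depend on $R$, and the bound holds for every best response of the agent.

**Remark 1.** The same orders of minimax regret occur if we keep Assumption 2 and drop Assumption 1. It suffices to change $u(\cdot,\mathsf B)$ to $-1$ and remove the point masses from $\mathcal F_R$; see Appendix B.4.

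## 5 The Two-Shock Example Revisited

BKR's example has shocks $\theta^1,\theta^2$ and outcomes $\emptyset,\omega^1,\omega^2$. The principal earns $1$ from $\omega^1$ and $0$ otherwise. The agent's utilities are
$$v(\theta^1,\omega^1)=-1,\qquad v(\theta^2,\omega^2)=1,\qquad v(\theta^1,\omega^2)=v(\theta^2,\omega^1)=-\infty.$$
Because of the infinite entries, this is not a finite game in our sense. Write $f=F(\theta^1)$. BKR (Proposition 9) show that $\mathrm{OPT}(F,T)=T\min\{f,1-f\}$.

**Theorem 3.** *In this game with $\mathcal F=\Delta(\Theta)$, we have $\mathrm{Regret}(T)=\Theta(\sqrt{T/\ln T})$.*

To get below $\sqrt T$, the principal asks the agent for $f$ and tests his answer far in the tail. There the probability of failing is small, but it is very sensitive to the answer. For large $T$, let
$$n=\lfloor T/4\rfloor,\qquad\beta=\sqrt{\frac{\ln n}{8n}},\qquad\varepsilon=\frac1{n\beta}.$$
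Let $q_0(p)=\min\{1,(1-p)/p\}$, with $q_0(0)=1$, and let $q(p)=\max\{\varepsilon,q_0(p)-8\varepsilon\}$.

> **Algorithm 2.** *An announcement with a tail test. All unassigned probability goes to $\emptyset$.*
>
> 1. Round 0: The agent quits or announces $p\in[0,1]$.
> 2. Normal terms: Report $\theta^1$ yields $\omega^1$ with probability $q(p)$. Report $\theta^2$ yields $\omega^2$.
> 3. After Round $n$: Let $K$ be the number of reports of $\theta^1$ so far, and let $\Lambda=(1-\beta)^K/(1-\beta p)^n$. With probability $\min\{1,\varepsilon\Lambda\}$, switch permanently to the penalty terms.
> 4. Penalty terms: Report $\theta^1$ yields $\omega^1$. Report $\theta^2$ yields $\omega^2$ with probability $\varepsilon$.

## 6 Conclusion

Under both of BKR's assumptions, the minimax regret is proportional to the horizon. Dropping either one allows every rate up to $T^{3/4}$ in regular finite games, and no larger sublinear rate. Our $T^{3/4}$ construction relies on a non-convex class. We do not determine the largest sublinear order for convex classes, or for $\mathcal F=\Delta(\Theta)$.

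## A Missing Proofs from Section 3

Throughout the appendices, $C$ denotes a constant that depends only on the game and may change from line to line. The mechanisms constructed in Appendices A and B have finite message sets, so best responses exist. Theorem 1 and Corollary 1 are proved in Appendix B.4.

### A.1 Proof of Lemma 1

In each round, the agent with distribution $F$ draws $\theta_t'\sim\pi(\cdot\mid\theta_t)$ and gives it to $\sigma$ in place of $\theta_t$. The simulated shocks are i.i.d. from $G$. Given $\theta_t'$, the true shock $\theta_t$ is independent of $\omega_t$. His per-round utility is therefore $v[\pi,x^{\sigma,G}]$, which cannot exceed $V(F)$. □

### A.2 Proof of Lemma 2

**Part 1):** Let $Z(\theta_{1:T})$ be the agent's expected total utility under $\sigma$ given the shocks. Let $M_t(\theta_{1:t})=\mathbb E_F[Z\mid\theta_{1:t}]$.

Fix $\theta_{1:t-1}$ and two shocks $\theta,\theta'$. Consider the following deviation. If the first $t$ shocks are $(\theta_{1:t-1},\theta)$, the agent acts in Round $t$ and afterward as if the last of them had been $\theta'$. Otherwise he follows $\sigma$.

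Conditional on this event, the outcomes and the other shocks have the law that $\sigma$ induces given $(\theta_{1:t-1},\theta')$. Only the utility of Round $t$ is evaluated at a different shock. The event has positive probability and $\sigma$ is optimal, so
$$M_t(\theta_{1:t-1},\theta)\ge M_t(\theta_{1:t-1},\theta')-2\bar v.$$
Given the past, each increment of the martingale $M$ thus lies in an interval of length $2\bar v$. Hence $\mathrm{Var}_F(Z)\le T\bar v^2$.

Let $L_\pm=\prod_t(1\pm z(\theta_t)/F(\theta_t))$ be the likelihood ratios, and let $\bar L=(L_++L_-)/2$. We have $\mathbb E_F\bar L=1$, $\mathbb E_FL_\pm^2=(1+\chi)^T$ and $\mathbb E_F[L_+L_-]=(1-\chi)^T$. Therefore
$$\mathrm{Var}_F(\bar L)=\frac{(1+\chi)^T+(1-\chi)^T}2-1\le\cosh(T\chi)-1\le(T\chi)^2.$$
The left side of Part 1 equals $V(F)+\mathrm{Cov}_F(Z,\bar L)/T$. The Cauchy–Schwarz inequality gives the claim.

**Part 2):** Each outcome probability in $x^{\sigma,G}(\theta)$ is the expectation under $G$ of a $[0,1]$-valued function of the shocks. This function does not depend on $G$. The change is therefore at most
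$$\mathbb E_F|L_\pm-1|\le\sqrt{(1+\chi)^T-1}\le\sqrt{2T\chi}.\qquad\square$$

### A.3 Proof of Theorem 2

Let $S$ and $\gamma$ be as in Definition 1. For each $F$, choose nonnegative integers $n_\theta(F)$ that sum to $T$ and satisfy $|n_\theta(F)-TF(\theta)|<1$. In the *quota contract* $Q(F,x,\eta)$, the agent must report each $\theta$ exactly $n_\theta(F)$ times. Report $\theta$ yields the lottery
$$x^\eta(\theta)=(1-\eta)x(\theta)+\eta S(\theta).$$

For a coupling $\pi$ of $(F,G)$, let $L(\pi)$ be its mass off the diagonal. Then
$$v[\pi,S]\le v[F,S]-\gamma L(\pi),\qquad\|F-G\|_1\le2L(\pi),\qquad|u[\pi,x^\eta]-u[G,x]|\le C(\eta+L(\pi)).\tag{A-1}$$

**Lemma 3.** *Consider an agent with distribution $F$.*

1. *For any reporting strategy in $Q(G,x,\eta)$, the per-round utilities are within $C/T$ of $u[\pi,x^\eta]$ and $v[\pi,x^\eta]$ for some coupling $\pi$ of $(F,G)$.*
2. *In $Q(F,x,\eta)$ he can secure $v[F,x^\eta]-C/\sqrt T$ per round.*

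*Proof.* The time-averaged joint law of shock and report has marginals $F$ and $n(G)/T$. Changing the second coordinate on mass at most $|\Theta|/T$ turns it into a coupling of $(F,G)$. This proves Part 1.

For Part 2, let the agent report truthfully whenever the quota of his shock is not exhausted. Otherwise he reports any available shock. Number the shocks in the order in which their quotas are exhausted. Suppose that the $j$-th has quota $n_j$, occurs $K_j$ times, and is misreported $L_j$ times. False reports of this shock come only from earlier-numbered shocks, so
$$L_j\le|K_j-n_j|+\sum_{i<j}L_i.$$
Thus $\sum_jL_j\le2^{|\Theta|}\sum_j|K_j-n_j|$, which has expectation at most $C\sqrt T$. □

Write $o_T(F)=\mathrm{OPT}(F,T)/T$.

**Lemma 4.** *For all $F,G,T,T'$, we have $o_T(G)\ge o_{T'}(F)-C(\|F-G\|_1+T^{-1/4})$.*

*Proof.* Take any mechanism with horizon $T'$ and let $x=x_F$. By Lemma 1, the diagonal coupling maximizes $v[\pi,x]$ among couplings of $(F,F)$. Linear programming duality gives prices $p(\theta)$ such that, on the support of $F$,
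$$v(\theta,x(\theta))-p(\theta)\ge v(\theta,x(\theta'))-p(\theta').$$
Redefine $x$ and $p$ off the support by giving each such shock its favorite among these lottery–price pairs. The inequalities then hold on all of $\Theta$. Since the prices cancel, $v[\pi,x]\le v[G,x]$ for every coupling $\pi$ of $(G,G)$.

Offer $Q(G,x,\eta)$ at horizon $T$, with $\eta=C_1(\|F-G\|_1+T^{-1/4})$ for a large constant $C_1$. The claim is trivial if $\eta>1$. Otherwise, $v[F,x]\ge0$ implies
$$v[G,x^\eta]\ge\eta\gamma-\bar v\|F-G\|_1.$$
By Lemma 3, agent $G$ strictly prefers to accept when $C_1$ is large enough.

Let $\pi$ be the coupling associated with his best response. Comparing the two parts of Lemma 3 and using (A-1) gives $\gamma\eta L(\pi)\le C/\sqrt T$. Hence $L(\pi)\le CT^{-1/4}$. By (A-1), the principal earns at least $u[F,x]-C(\|F-G\|_1+T^{-1/4})$ per round. Taking the supremum over the original mechanism completes the proof. □

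*Proof of Theorem 2.* Take a mechanism with horizon $T'$ and worst-case regret $\varepsilon T'$, and let $x_F,U,V$ refer to it. We construct a mechanism for horizon $T$.

Choose a finite set $\mathcal G\subseteq\mathcal F$ such that every $F\in\mathcal F$ has some $\hat F\in\mathcal G$ with $n(\hat F)=n(F)$ and $\|x_{\hat F}-x_F\|_\infty\le1/T$. This is possible because there are finitely many quotas and $\Delta(\Omega)^\Theta$ is totally bounded. In Round 0, offer the contracts $Q(G,x_G,\eta)$ for $G\in\mathcal G$, with $\eta=T^{-1/4}$.

By choosing $\hat F$, an agent $F\in\mathcal F$ secures
$$(1-\eta)V(F)+\eta v[F,S]-C/\sqrt T$$
per round. This is positive once $T$ exceeds a constant, so he participates.

Suppose that he optimally chooses $G$, with associated coupling $\pi$. By Lemmas 1 and 3 and (A-1), he earns at most
$$(1-\eta)V(F)+\eta v[F,S]-\gamma\eta L(\pi)+C/T.$$
It follows that $L(\pi)\le CT^{-1/4}$, and hence $\|F-G\|_1\le CT^{-1/4}$. The principal's per-round utility is at least
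$$U(G)-CT^{-1/4}\ge o_{T'}(G)-\varepsilon-CT^{-1/4}\ge o_T(F)-\varepsilon-C\left(T^{-1/4}+(T')^{-1/4}\right),$$
where the last step is Lemma 4 with the horizons exchanged.

Take the infimum over the original mechanism, and enlarge $C$ to cover small $T$. We obtain, for all $T$ and $T'$,
$$\frac{\mathrm{Regret}(T)}T\le\frac{\mathrm{Regret}(T')}{T'}+C\left(T^{-1/4}+(T')^{-1/4}\right).$$
The same holds with $T$ and $T'$ exchanged. So $\mathrm{Regret}(T)/T$ converges to some $\rho\ge0$, and letting $T'\to\infty$ gives the theorem. □

## B Missing Proofs from Section 4

### B.1 Benchmarks

Fix a mechanism and a distribution $F$ whose entries are all at least $1/8$. Let $w_\theta$ and $y_\theta$ be the probabilities of $\mathsf W$ and $\mathsf H$ in $x_F(\theta)$.

Apply Lemma 1 to a coupling of $(F,F)$ that swaps a little mass between shock $1$ and shock $j\in\{2,3\}$. For the agent, these shocks differ only in the cost of work. We get $(c_j-c_1)(w_1-w_j)\ge0$, so $w_1\ge w_j$. Thus
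$$D(F)=(w_1-w_2)+(w_1-w_3)+w_0+y_1+y_2+y_3$$
is a sum of nonnegative terms. Adding the two utilities in Table 1 gives
$$U(F)+V(F)\le w_1\ell(F)-D(F)/8.\tag{B-1}$$

By (2), (B-1) and $V\ge0$, we have $U(P)\le\ell(P)$ and $U(N^\pm)\le0$. The flat contract, which $P$ is willing to accept, attains the first bound. The null mechanism attains the second. Hence
$$\mathrm{OPT}(P,T)=T\ell(P),\qquad\mathrm{OPT}(N^\pm,T)=0.\tag{B-2}$$

Table 1 also shows that
$$u(0,\cdot)+v(0,\cdot)\le0,\qquad u(i,\cdot)+2v(i,\cdot)\le0\quad(i\ge1).\tag{B-3}$$
Since the agent can quit, (B-3) implies $\mathrm{OPT}(\delta_\theta,T)=0$ for every $\theta$.

### B.2 Proof of Proposition 1

**Step 1 (What low regret requires).** By (2), (B-1) and (B-2),
$$V(P)+\frac{D(P)}8+\tau(1-w_1(P))\le\varepsilon,\qquad V(N^\pm)+\frac{D(N^\pm)}8+\tau w_1(N^\pm)\le\varepsilon.\tag{B-4}$$
Every term on the left sides is nonnegative. In particular, $w_2(P)\ge1-\varepsilon/\tau-8\varepsilon\ge3/4$.

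**Step 2 ($N^\pm$ imitate $P$).** Apply Lemma 2 at $P$ with $z=rd$. Since $\|d\|_2^2\le300$, we have $\chi\le2400r^2$. With $\bar v=100$, the hypotheses give $\sqrt{2T\chi}\le1/4$ and $\bar v\chi\sqrt T\le\kappa/2$. Therefore
$$\tfrac12\left(v[P+rd,x^+]+v[P-rd,x^-]\right)\ge V(P)-\kappa/2,$$
and the probability $w_2^\pm$ of $\mathsf W$ in $x^\pm(2)$ is at least $1/2$.

Note that $N^\pm=(P\pm rd)+2\tau e+\kappa b$. Couple $(N^\pm,P\pm rd)$ by placing mass $\lambda\tau+\kappa$ on $(1,2)$, mass $(2-\lambda)\tau$ on $(3,2)$, and the rest on the diagonal. Lemma 1 gives
$$V(N^\pm)\ge v[P\pm rd,x^\pm]+w_2^\pm\big[(\lambda\tau+\kappa)(c_2-c_1)-(2-\lambda)\tau(c_3-c_2)\big].$$
For both values of $\lambda$ the terms in $\tau$ cancel, and the bracket equals $(3-\lambda)\kappa\ge2\kappa$. Average over the two signs. It follows that some $N\in\{N^+,N^-\}$ satisfies
$$V(N)\ge V(P)+\kappa/2.\tag{B-5}$$
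Since $V(P)\ge0$ and $V(N)\le\varepsilon$, this proves the first inequality in (3).

**Step 3 ($P$ imitates $N$).** Let $w_\theta$ and $y_\theta$ now refer to $x_N$. By (B-4), we have $w_2,w_3\le w_1\le\varepsilon/\tau$ and $D(N)\le8\varepsilon$. Table 1 gives
$$\varepsilon\ge V(N)\ge y_0-6w_1-100D(N).$$
Hence $w_\theta+y_\theta\le C\varepsilon/\tau$ for every $\theta$.

Construct a coupling of $(P,N)$ from the diagonal coupling of $P$ in two moves.

First, move mass $\lambda\tau$ from $(2,2)$ to $(2,1)$ and mass $(2-\lambda)\tau$ from $(2,2)$ to $(2,3)$. The second marginal becomes $P+2\tau e$.

Second, move a further mass of at most $\frac12\|\kappa b\pm rd\|_1\le\kappa+14r$ off the diagonal, changing only second coordinates, so that the second marginal becomes $N$. Both moves are feasible because every entry of $P$ is at least $1/8$.

For the resulting coupling $\pi$,
$$v[\pi,x_N]-V(N)=\sum_{\theta\ne\theta'}\pi(\theta,\theta')\big[v(\theta,x_N(\theta'))-v(\theta',x_N(\theta'))\big].$$
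The first move contributes $-2\lambda\tau(w_1-w_3)\ge-16\lambda\tau\varepsilon$. The agent's utility from $\emptyset$ or $\mathsf B$ does not depend on the shock, so the second move contributes at least $-C(\kappa+r)\varepsilon/\tau$. By Lemma 1,
$$V(P)\ge V(N)-16\lambda\tau\varepsilon-C(\kappa+r)\varepsilon/\tau.$$
Combining this with (B-5) proves the second inequality in (3). □

### B.3 Proof of Proposition 2

Take $T$ large. Then $T/4\le m\le T/2$, and all help probabilities lie in $[3/8,3/4]$.

An agent $\delta_0$ who accepts must work in at least $T/4$ rounds, so he earns at most $6T-25T<0$. An agent $\delta_i$ with $i\ge1$ has negative expected utility in every round. All point masses therefore quit, and their regret is zero. It remains to treat $F\in\{P_n,N_n^\pm\}$. Write $p=F(0)$.

**Step 1 (Requests are almost truthful).** A request is truthful if it asks for help under shock $0$ and for work otherwise. For given sequences of shocks and requests, let $\mathcal V$ and $\mathcal U$ be the total utilities of the agent and the principal, with each lottery replaced by its expected utility. Let $\mathcal V^*$ and $\mathcal U^*$ be the values for truthful requests, ignoring the cap. Let $L$ be the number of untruthful requests.

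With the help probabilities held fixed, correcting one request gains the agent at least $100\cdot\frac38-6>31$. Recomputing $y$ after all corrections changes it by at most $L/(4m)\le L/T$. This changes his utility by at most $8L$. The same two operations change the principal's utility by at most $CL$. Hence
$$\mathcal V\le\mathcal V^*-L,\qquad|\mathcal U-\mathcal U^*|\le CL.$$

By Hoeffding's inequality, truthful requests exceed the cap with probability at most $e^{-T/10}$. So an agent who accepts can secure $\mathbb E\mathcal V^*-1/2$, and he cannot exceed $\mathbb E\mathcal V^*$. His best response therefore has $\mathbb EL\le1/2$. Since $\mathbb E[\mathcal U^*+\mathcal V^*]=T\ell(F)$, acceptance gives the principal at least
$$T\ell(F)-\mathbb E\mathcal V^*-C.\tag{B-6}$$

**Step 2 (The value of accepting).** The shocks in the two phases are independent, so
$$\mathbb E\mathcal V^*=T\,h\cdot F+8p(T-m)\left(\frac1T-\frac{\psi(p)-\psi(1/2)}4\right).\tag{B-7}$$
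Let $k=m/2-1$. Differentiating the polynomial $\psi$ twice gives
$$\psi''(p)=2(m-1)\binom{2k}k\big(p(1-p)\big)^k.$$
Thus $\psi$ is convex, and $\psi'(1/2)=0$ by symmetry.

We have $\binom{2k}k4^{-k}\ge1/(2\sqrt k)$. For $|p-1/2|\le1/(2\sqrt m)$, we also have $(4p(1-p))^k\ge1/2$. So $\psi''\ge\sqrt m/2$ on this interval. Integrating on the interval and using convexity outside it yields
$$\psi(\tfrac12\pm r)-\psi(\tfrac12)\ge\tfrac18\min\{r^2\sqrt T,\,r\}.\tag{B-8}$$

**Step 3 (Regret).** For $P_n$, (B-7) gives $\mathbb E\mathcal V^*\in[2,4]$. The agent accepts, and by (B-2) and (B-6) the regret is at most $C$.

For $N_n^\pm$, (2), (B-7) and (B-8) give
$$\mathbb E\mathcal V^*\le8+3T\kappa_n-\frac T{32}\min\{r_n^2\sqrt T,\,r_n\}.$$

*Case 1) $n\le a^4T$.* Here $r_n^2\sqrt T=a\kappa_n\sqrt{T/n}\ge\kappa_n/a$, and $r_n\ge a^2\mu_n=\kappa_n/a$. Since $\mu_n\ge1/n$, we also have $T\kappa_n\ge1/a$. Thus $\mathbb E\mathcal V^*\le8-T\kappa_n<0$. The agent quits, and the regret is zero.

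*Case 2) $n>a^4T$.* If the agent quits, the regret is zero. If he accepts, (2) and (B-6) bound it by
$$8T\tau_n+3T\kappa_n+C\le11aTg_n+C.$$
For $n\ge T$ we have $Tg_n\le R(T)$. For $a^4T<n<T$ we have $Tg_n\le a^{-4}R(T)$. Since $R(T)\ge1$, the regret is $O(R(T))$, uniformly in $n$. □

### B.4 Proofs of Theorem 1, Corollary 1 and Remark 1

*Regularity of $\Gamma_1$.* Identify a lottery with its probabilities of $(\mathsf W,\mathsf H,\mathsf B)$, and let $v_\theta\in\mathbb R^3$ be the agent's utility vector. The four vectors are distinct and have last coordinate $1$, so no two are proportional.

Take an interior lottery $\bar x$ close to $\mathsf B$, so that $v_\theta\cdot\bar x>0$ for all $\theta$. For small $\xi>0$, the rule $S(\theta)=\bar x+\xi v_\theta/\|v_\theta\|_2$ is feasible and strictly IR. It is strictly IC by the Cauchy–Schwarz inequality.

*Proof of Theorem 1.* We use the class $\mathcal F_R$.

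**Part 1):** Proposition 2 gives the upper bound. For the lower bound, let a mechanism have worst-case regret $\varepsilon T$. We show that $\varepsilon=\Omega(g_T)$. This is immediate if $\varepsilon>\tau_T/8$. Otherwise the triple with $n=T$ satisfies the hypotheses of Proposition 1, because $r_T\le a^2T^{-1/2}$ and $r_T^2\sqrt T=a\kappa_T$.

If $g_T\le T^{-1/2}$, the first inequality in (3) gives $\varepsilon\ge a^3g_T/2$.

If $g_T>T^{-1/2}$, then $\kappa_T=a^3T^{-1/2}$ and $r_T=\kappa_T/a$. The second inequality in (3) implies
$$C\left(1+\frac1a\right)\frac\varepsilon{\tau_T}\ge\frac14\qquad\text{or}\qquad16\lambda\tau_T\varepsilon\ge\frac{\kappa_T}4.$$
The first alternative gives $\varepsilon=\Omega(g_T)$. The second requires $\lambda=1$ and gives $\varepsilon=\Omega(T^{-1/2}/g_T)$. This is also $\Omega(g_T)$, since $g_T=O(T^{-1/4})$ when $\lambda=1$.

**Part 2):** By (B-3), a rule that is IR for every shock gives the principal at most zero. Its regret at $P_1$ is at least $T\ell(P_1)\ge aT$. □

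*Proof of Corollary 1.* Necessity follows from Theorem 2. Theorem 1 realizes every rate that is $O(T^{3/4})$. For linear regret in $\Gamma_1$, take the class (1) with $r=0$ and $\kappa=\tau=10^{-3}$. By Proposition 1, every mechanism has worst-case regret at least $\tau T/8$ at every horizon. □

*Proof of Remark 1.* After the change, the bonus has zero surplus. So (B-1) and (B-2) still hold, as do all the arguments about $P_n$ and $N_n^\pm$ in Propositions 1 and 2.

At $\delta_2$, play $\mathsf W$ with probability $1/(1+c_2)$ and $\mathsf B$ otherwise. This gives the agent zero and the principal at least $1/3$ per round. Every $F$ in the class therefore satisfies
$$\mathbb E_{\theta\sim F}[\mathrm{OPT}(\delta_\theta,T)]\ge T/24>3aT\ge\mathrm{OPT}(F,T).\qquad\square$$

## C Missing Proofs from Section 5

Throughout, $T$ is large.

### C.1 Lower Bound in Theorem 3

Let a mechanism have worst-case regret $\mathcal R$. Put $\delta=1/(50\sqrt{T\ln T})$ and $f=\frac12+\delta$, and let $\sigma$ be the strategy recommended for $f$. Under $\sigma$, a utility of $-\infty$ has probability zero at $f$, and hence also at $1/2$.

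Let $K_i$ count the occurrences of $\theta^i$. Let $X$ count the rounds with shock $\theta^1$ and outcome $\emptyset$, and let $Y$ count those with shock $\theta^2$ and outcome $\emptyset$. The principal earns $K_1-X$, and the agent earns $K_2-K_1+X-Y$.

The option to quit gives $\mathbb E_f[X-Y]\ge2\delta T$. The regret bound gives $\mathbb E_fX\le2\delta T+\mathcal R$. Hence $\mathbb E_fY\le\mathcal R$.

When agent $1/2$ follows his own recommendation, the principal earns at least $T/2-\mathcal R$. That agent therefore earns at most $\mathcal R$. He could use $\sigma$ instead, so $\mathbb E_{1/2}[X-Y]\le\mathcal R$ under $\sigma$.

Let $\mathcal E$ be the event $|K_1-K_2|\le3\sqrt{T\ln T}$. By Hoeffding's inequality, its complement has probability at most $2/T^2$ under both distributions. On $\mathcal E$, the likelihood ratio $L=(1+2\delta)^{-K_1}(1-2\delta)^{-K_2}$ satisfies
$$|\ln L|\le4T\delta^2+3\delta|K_1-K_2|\le0.2,$$
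so $L\in[3/4,5/4]$. Since $0\le X,Y\le T$,
$$\begin{aligned}\mathcal R&\ge\mathbb E_f[L(X-Y)\mathbf 1_{\mathcal E}]-\frac2T\\&\ge\frac34\mathbb E_f[X-Y]-\frac12\mathbb E_fY-\frac4T\\&\ge\frac32\delta T-\frac{\mathcal R}2-\frac4T.\end{aligned}$$
Thus $\mathcal R\ge\frac1{50}\sqrt{T/\ln T}-3/T$. □

### C.2 Upper Bound in Theorem 3

In Algorithm 2, any misreport of a shock yields $-\infty$ with positive probability. Shocks are therefore reported truthfully. Let $\phi(f,p)=\mathbb E_f\min\{1,\varepsilon\Lambda\}$ be the probability of the penalty. Announcing $p$ gives the agent the per-round utility
$$J(f,p)=1-f-fq(p)-\left(1-\frac nT\right)\phi(f,p)\big[1-fq(p)-\varepsilon(1-f)\big].$$
This is continuous in $p$, so a best response exists. Note that $q$ is nonincreasing and $4$-Lipschitz.

**Step 1 (The test).** Binomial moment calculations give, for $\beta\le1/2$,
$$\mathbb E_f\Lambda=\left(\frac{1-\beta f}{1-\beta p}\right)^n,\qquad\frac{\mathbb E_f\Lambda^2}{(\mathbb E_f\Lambda)^2}=\left(1+\frac{\beta^2f(1-f)}{(1-\beta f)^2}\right)^n\le e^{n\beta^2}=n^{1/8}.$$
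In particular, $\phi(f,f)\le\varepsilon$. With $\Delta=p-f$, we claim that
$$\phi(f,p)\ge\begin{cases}16\Delta,&128\varepsilon\le\Delta\le n^{-1/4},\\0.9,&\Delta>n^{-1/4}.\end{cases}\tag{C-1}$$

In the first range,
$$\varepsilon\,\mathbb E_f\Lambda\ge\varepsilon(1+\beta\Delta)^n\ge\varepsilon\binom n2\beta^2\Delta^2\ge\frac{\Delta^2}{4\varepsilon}\ge32\Delta.$$
So $Z=32\Delta\Lambda/\mathbb E_f\Lambda$ is at most $\varepsilon\Lambda$. Using $\min\{1,Z\}\ge Z-Z^2/4$, we get
$$\phi(f,p)\ge32\Delta-256\Delta^2n^{1/8}\ge16\Delta.$$

In the second range, $K\le n(f+\Delta/2)$ with probability at least $1-e^{-\sqrt n/2}\ge0.9$. On this event,
$$\ln\Lambda\ge\beta(np-K)-n\beta^2\ge\tfrac12\beta n^{3/4}-\tfrac18\ln n\ge\ln(1/\varepsilon),$$
so the penalty is certain. This proves (C-1).

**Step 2 (Participation).** The principal's utility is never negative, so the regret is at most $9\varepsilon T$ if $f>1-9\varepsilon$. Assume from now on that $f\le1-9\varepsilon$. Then $q(f)=q_0(f)-8\varepsilon$, and
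$$J(f,f)\ge\max\{1-2f,0\}+8f\varepsilon-\varepsilon>0.$$
The agent therefore participates.

**Step 3 (The announcement).** Suppose that $\Delta\ge128\varepsilon$, and let $\zeta=f(q(f)-q(p))$. Since $fq(f)\le1/2$, we have $0\le\zeta\le\min\{4\Delta,1/2\}$ and $1-fq(p)\ge\frac12+\zeta$. Hence
$$J(f,p)-J(f,f)\le\zeta+\varepsilon-\tfrac34\phi(f,p)\left(\tfrac12+\zeta-\varepsilon\right).$$
In the first range of (C-1), the right side is at most $4\Delta+\varepsilon-12\Delta(\frac12-\varepsilon)<0$. In the second, it is at most $0.325\zeta-0.3375+2\varepsilon<0$.

Every optimal announcement thus satisfies $p<f+128\varepsilon$, which gives $q(p)\ge q_0(f)-520\varepsilon$. The penalty terms can only raise the principal's utility. She therefore earns at least
$$Tfq(p)\ge T\min\{f,1-f\}-520\varepsilon T.$$
Since $\varepsilon=\sqrt{8/(n\ln n)}$, the regret is $O(\sqrt{T/\ln T})$. □
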